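# Optimal Regret in Cloud Resource Reservation with Exact Violation Guarantees

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much a cloud operator must overpay to keep the rate of resource violations below $\epsilon$ when demand is adversarial. Liakopoulos, Paschos and Spyropoulos measure this by the regret against the cheapest static reservation that meets the guarantee in every window of $K$ slots. Over $T$ slots, their policy has regret $O(\sqrt{KT})$ and exceeds the violation budget by $O(K^{1/4}T^{3/4})$. We show that the optimal regret is $\Theta(K+\epsilon^{-1}\log T)$ and that no excess is needed. One randomized policy attains this rate for all $K$ simultaneously, and it stays within the budget at every slot of every sample path. It requires neither convexity nor continuity, so it also applies to the actual number of violations. Randomization is necessary: for deterministic policies the optimal regret is $\Theta(K\log(eT/K)+\epsilon^{-1}\log T)$.**

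## I. Introduction

A cloud operator reserves CPU and memory before the demand for them is known. Every reserved unit is paid for, and a service agreement limits the fraction of slots in which demand may exceed the reservation. Liakopoulos, Paschos and Spyropoulos [1] posed this problem with adversarial demands. They compared online policies with the *$K$ benchmark*, the cheapest static reservation in hindsight that honors the agreement over every $K$ consecutive slots.

For $K=T^{1-\alpha}$, their policy THOR has regret $O(T^{1-\alpha/2})$. Its constraint residual, the amount by which it overspends the violation budget, is $O(T^{1-\alpha/4})$. The policy is tuned to $K$ and works with a convex envelope of the violation probability. In this paper we remove the residual, the tuning to $K$ and the convexity, and we determine the optimal regret up to an absolute constant.

### A. Prior Work

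Reservation is usually treated as online optimization with adversarial long-term constraints. In that framework, sublinear regret and residual are incompatible when $K=T$ [2]. For $K=1$, both can be made $O(\sqrt T)$ under a Slater condition [3], and $\tilde O(\sqrt T)$ without it [4]. See [5] for recent progress on the violation in that case.

For intermediate $K$, the algorithm COLD [6] has regret $O(KT/V+\sqrt T)$ and residual $O(\sqrt{VT})$, where $V$ is a parameter. Braverman et al. [7] obtain regret $\tilde O(\sqrt{KT})$ under a hard budget, for a fixed finite action set that contains an action consuming nothing. Sid-Ali et al. [8] study randomized discrete reservations against the $K$ benchmark. Their regret and residual bounds both contain a $\sqrt T$ term, and they give an impossibility example for $K=T$. These three works are the closest to ours. They allow changing costs or coupled constraints, whereas we use the structure of [1]: a fixed cost and one monotone constraint per resource.

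Online conformal prediction [9] also controls how often a threshold is exceeded. Srinivas [10] proves multiplicative trade-offs against the full-horizon benchmark on arbitrary sequences. Monotone discontinuous constraints appear in [11], with comparators that violate them in a limited number of rounds. Liu [12] enforces the budget at every round, as we do, and bounds the resulting cost on i.i.d. data. We know of no earlier bound of order $K+\log T$ against the $K$ benchmark.

We borrow several tools. These are virtual queues [13], multiplicative weights with sleeping experts and individual learning rates [14], [15], and the fallback to a safe action [16]. The asymmetry between guessing too high and too low resembles posted pricing [17]. Our $\Omega(K)$ bound adapts the "spend or save" argument of [2], [18].

### B. Our Contribution

The table compares the guarantees for fixed $\epsilon$.

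| Policy | Regret | Residual |
|---|---|---|
| THOR [1] | $O(\sqrt{KT})$ | $O(K^{1/4}T^{3/4})$ |
| COLD [6] | $O(KT/V+\sqrt T)$ | $O(\sqrt{VT})$ |
| [7], finite action set | $\tilde O(\sqrt{KT})$ | none at slot $T$ |
| This paper, deterministic | $O(K\log(eT/K))$ | none at any slot |
| This paper, randomized | $O(K+\log T)$, all $K$ at once | none at any slot |

- We design Ordered Tracker Reservations (OTR). It never exceeds the budget (Theorem 1). With high probability its regret is $O(K+\epsilon^{-1}\log T)$ for all $K$ and at all times (Theorem 2).
- We prove a matching lower bound (Theorem 3). It holds even for policies that know $K$ and are feasible only in expectation at slot $T$. Its $\Omega(K)$ part uses convex Lipschitz constraints.
- We determine the optimal deterministic regret (Theorem 4). It is attained by a simple policy that observes only its own violations.

## II. System Model

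**Requests.** There are $I$ resources and $T\ge2$ slots. The demand $\lambda_i^t$ for resource $i$ in slot $t$ is described by a nonincreasing *violation function* $F_i^t:\mathbb R_+\to[0,1]$. The constraint of [1] corresponds to $F_i^t(x)=\mathbb P(\lambda_i^t>x)$. The choice $F_i^t(x)=\mathbb 1\{\lambda_i^t>x\}$ counts actual violations. Our results hold for either choice, with the benchmark defined by the same functions.

**Reservations.** In slot $t$ the policy reserves $\boldsymbol x^t\in\mathbb R_+^I$, pays $C(\boldsymbol x^t)=\sum_ic_ix_i^t$, and then observes the functions $F_i^t$. The adversary selects these functions knowing the policy and the entire past, but not the random draws of slot $t$.

**Violation guarantees.** Given targets $\epsilon_i\in(0,1/2]$, a policy is *always feasible* if on every sample path
$$\sum_{s=1}^tF_i^s(x_i^s)\le\epsilon_it\qquad\text{for all }i\text{ and all }t\le T.$$
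We assume a known level $D_i>0$ with $F_i^t(D_i)\le\epsilon_i/2$ for all $t$. In [1] the demand is capped by a known Gaussian variable, whose upper $\epsilon_i/2$ quantile is such a level.

**Regret.** For $1\le K\le T$, a level $\theta\ge0$ is *$K$-feasible* for resource $i$ if
$$\sum_{s=t}^{t+K-1}F_i^s(\theta)\le\epsilon_iK,\qquad t=1,\dots,T-K+1.$$
Let $x_i^*(K)$ be the infimum of these levels. The regret is
$$R_K(T)=\sum_{t=1}^TC(\boldsymbol x^t)-T\,C(\boldsymbol x^*(K)).$$
For $K\le t\le T$, we define $R_K(t)$ in the same way from the first $t$ slots. The definition in [1] omits the last window. Our upper bounds also hold at time $T-1$, so this changes them by at most the cost of one slot.

### A. Reduction to One Resource

The cost, the constraints and the benchmark separate across resources. We therefore treat one resource and rescale so that $c=D=1$. Then $F_t(1)\le\epsilon/2$. We write $[a]^+=\max\{a,0\}$ and
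$$g_t(x)=F_t(x)-\epsilon,\qquad S_t=-\sum_{s\le t}g_s(x_s),\qquad P=8/\epsilon.$$
We call $S_t$ the *slack*. A policy is always feasible exactly when its slack stays nonnegative.

## III. Queue Assisted Tracking Algorithm

We build the policy in three steps: (i) an anchor that bounds the benchmark from below, (ii) a tracker that handles window lengths up to a given scale, and (iii) a rule that combines trackers of all scales.

### A. Anchors

An *anchor* is a nondecreasing sequence $L_t$ that never exceeds the benchmark. For $t_0\le t_1$,
$$t_1L_{t_1}-(t_0-1)L_{t_0-1}=\sum_{t=t_0}^{t_1}L_{t-1}+\sum_{t=t_0}^{t_1}t(L_t-L_{t-1}).\tag{1}$$
Raising the anchor by $m/t$ in slot $t$ therefore earns a *profit* $m$, because the static benchmark pays for the increase in all earlier slots too.

Detecting that a reservation is too low can use up $\epsilon K$ units of slack, and restoring them costs order $K$. A margin of order $K/t$ above the anchor earns enough profit to pay for this. However, these margins sum to $K\log(T/K)$.

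### B. Two-Level Tracker

To avoid that sum, a tracker normally uses a much smaller margin. It moves to the large margin at rare random slots, and also when the two levels have recently performed very differently. Violations avoided at the upper level are recorded as a gain, which makes later switches less necessary.

**Definition 1** (Tracker)**.** *For a scale $\sigma\ge16$, put*
$$N=\Big\lfloor\frac\sigma\epsilon\Big\rfloor,\qquad M=\frac{2^{12}\sigma}\epsilon,\qquad \rho_t=\Big(\frac{\sigma}{\epsilon t}\Big)^{1/3},\qquad m_t=4M\Big(\rho_t+\frac1\sigma\Big).$$
*The state consists of an anchor $L$, initially $0$, a headroom $H$, two queues $A,B$, and a gain $G$. Initially, and in every inactive slot, the tracker is reset: $H=M$, $A=B=G=0$, and $L$ is kept. The first active slot after a reset begins a new phase. The tracker is active only in slots with $L+M/t\le1$, and in such a slot it takes three steps.*

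1. *Propose.* Let $\ell_t=L+m_t/t$ and $u_t=L+H/t$. Draw a fresh $\xi_t\sim\mathrm{Bernoulli}(\rho_t)$. Call the slot *alert* if $A-B-G>\sigma\rho_t$. Propose $y_t=u_t$ if the slot is alert or $\xi_t=1$, and $y_t=\ell_t$ otherwise.
2. *Update.* After observing $F_t$, set
$$A\leftarrow[A+g_t(\ell_t)]^+,\quad B\leftarrow[B+g_t(u_t)]^+,\quad G\leftarrow\min\{\sigma,\ G+F_t(\ell_t)-F_t(y_t)\}.$$
3. *Raise.* The phase ends if $A>\sigma$, or if it has lasted at least $N$ slots and $A$ was positive after Step 2 in each of the last $N$. In that case, in order:
   - set $L\leftarrow\ell_t$, $H\leftarrow H-m_t$ and $B\leftarrow\min\{B,\sigma\}$;
   - if $H<M/2$, *refill* by setting $H\leftarrow M$ and $B\leftarrow0$;
   - set $A\leftarrow B$ and $G\leftarrow0$, and begin a new phase in the next active slot.

A *run* is a maximal interval of active slots. A subscript $t$ on a state variable denotes its value at the end of slot $t$.

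Active slots have $t\ge M$, so $\rho_t\le1/16$ and $m_t\le M/2$. By induction, at the start of each active slot,
$$\tfrac M2\le H\le M,\qquad L\le\ell_t\le u_t\le L+\tfrac Mt,\qquad 0\le B\le A\le\sigma,\qquad 0\le G\le\sigma.\tag{2}$$
After Step 2 we have $B\le A\le\sigma+1$.

Define the *ledger* $Z=A-G$. Let the *write-off* $J_t$ be the positive part of its decrease in Step 3. Step 2 changes $Z$ by at least $g_t(y_t)$, so in every active slot
$$|Z_t|\le\sigma,\qquad Z_t\ge Z_{t-1}+g_t(y_t)-J_t.\tag{3}$$

### C. Combining the Trackers

Fix $\delta\in(0,1)$ and put $\Lambda=8+\ln(T^3/\delta)$ and $n=\lceil\log_2T\rceil$. Note that $n+1\le T$. For $j=0,\dots,n$, let
$$\sigma_j=2^j\Lambda,\qquad \kappa_j=2-2^{-j},\qquad a_j=\frac{2\kappa_j^2}{\epsilon}\le P,\qquad \eta_j=\frac{2^{-j-3}}P.$$
Tracker $j\ge1$ follows Definition 1 with scale $\sigma_j$, and its quantities carry the index $j$. Tracker $0$ is the safe action. It is always active and has $y_t^0=L_t^0=1$ and $Z_t^0=0$.

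Tracker $j$ values slack at the price $a_j$ while the quantity
$$z_t^j=34\sigma_j-S_t-Z_t^j$$
is positive. If it is active and the policy reserves $x_t$, it records the loss
$$r_t^j=x_t-y_t^j+a_j\Big([z_{t-1}^j+F_t(x_t)-F_t(y_t^j)]^+-[z_{t-1}^j]^+\Big).\tag{4}$$
The activation rule below ensures that trackers of larger scale propose lower reservations. They also value slack more. This price gap absorbs the second-order terms of exponential weights, which is why no $\sqrt T$ term appears.

### D. Online Reservation Policy

---
**Ordered Tracker Reservations (OTR)**

**Initialization:** $S_0=0$, and scores $X_0^j=0$ for $j=0,\dots,n$.

**Parameters:** $\epsilon$, $T$, $\delta$.

**In each slot $t=1,\dots,T$:**

1. Tracker $j\ge1$ is active if and only if $S_{t-1}\ge1$ and
$$L_{t-1}^j+M_j/t\le\min_{0\le k<j}L_{t-1}^k.\tag{5}$$
2. The active trackers propose. Draw an active $j$ with probability $p_j\propto\kappa_j\eta_j\exp(\eta_jX_{t-1}^j)$, and reserve $x_t=y_t^j$.
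3. Observe $F_t$ and update all active trackers, whether or not they were drawn.
4. Set $X_t^j=[X_{t-1}^j+r_t^j]^+$ for active $j$, and $X_t^j=0$ otherwise.

---

Each slot takes $O(\log T)$ operations and evaluations of $F_t$. When $F_t$ is an indicator, the observed demand determines all these values.

## IV. Performance Analysis

We first bound the anchor and the cost of one tracker. We then prove feasibility and bound the scores, and finally compare OTR with all benchmarks. A corollary states the result for $I$ resources. The benchmark enters only through the following lemma.

**Lemma 1** (Benchmark Queue)**.** *Let $\theta$ be $K$-feasible, and let $q_0=0$ and $q_t=[q_{t-1}+g_t(\theta)]^+$. Then $q_t\le\epsilon K$ for all $t$, and $q_t$ vanishes at least once in any $K$ consecutive slots.*

*Proof.* Suppose $q_s=0$ and $q_{s+1},\dots,q_t>0$. Then $q_v=\sum_{w=s+1}^vg_w(\theta)$ for $s<v\le t$. If $t\ge s+K$, feasibility would give $q_{s+K}\le0$. Hence $t-s<K$, which proves the second claim. The slots $s+1,\dots,t$ lie in one window, so $q_t\le\sum_{w=s+1}^tF_w(\theta)\le\epsilon K$. □

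### A. Tracker Upper Bounds

**Lemma 2** (Upper Bound on the Anchor)**.** *If $\epsilon K\le\sigma$, a tracker of scale $\sigma$ has $L_T\le x^*(K)$.*

*Proof.* Let $\theta$ be $K$-feasible. It suffices to show that no phase ends in a slot $e$ with $\ell_e\ge\theta$. Suppose one does.

Between resets and refills, $u_t$ is nonincreasing, because a raise without a refill preserves $L+H/t$. So from the last reset or refill before $e$ up to slot $e$, we have $u_t\ge u_e\ge\ell_e\ge\theta$. In that period $B$ starts at zero and Step 3 can only lower it. Monotonicity of $F_t$ then shows that $B$ is at most the queue $q$ of Lemma 1.

The phase starts with $A=B$, and $\ell_t\ge\ell_e\ge\theta$ throughout it. Hence $A\le q_t$ after Step 2 of each of its slots. Since $\epsilon K\le\sigma$ and $K\le N$, Lemma 1 excludes both conditions for ending the phase. □

**Lemma 3** (Upper Bound on the Tracker Cost)**.** *With probability at least $1-\delta/2$, the following holds for every tracker $j\ge1$. If a run starts in slot $t_0$ and contains slot $t_1$, then*
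$$\sum_{t=t_0}^{t_1}(y_t^j+PJ_t^j)\le t_1L_{t_1}^j-(t_0-1)L_{t_0-1}^j+9M_j.$$

*Proof.* We drop the index $j$. Put $d_t=F_t(\ell_t)-F_t(u_t)\in[0,1]$, and let $\chi_t$ be the indicator that $G<\sigma$ at the start of slot $t$. Step 2 increases $A-B$ by at most $d_t$.

*Concentration.* Let $Y_t\in[0,1]$ be determined in slot $t$, with mean $\bar Y_t$ given the past and $F_t$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So over any fixed interval, $\exp\sum(Y_t-2\bar Y_t)$ and $\exp\sum(\bar Y_t/2-Y_t)$ have expectation at most one.

Apply Markov's inequality to the first with $Y_t=\xi_tM/t$ and to the second with $Y_t=\xi_t\rho_td_t\chi_t$, taking $Y_t=0$ in inactive slots. Take a union bound over trackers and intervals. Except with probability $2T^3e^{-\Lambda}\le\delta/2$, every interval of active slots satisfies
$$\sum\xi_t\frac Mt\le2\sum\rho_t\frac Mt+\Lambda,\qquad \sum\rho_t^2d_t\chi_t\le2\sum\xi_t\rho_td_t\chi_t+2\Lambda.\tag{6}$$
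We work on this event, and all sums below are within $[t_0,t_1]$.

*Profit.* Let $\Pi$ be the sum of $m_e$ over the slots $e$ with a raise. This is the last sum in (1). Let $\Pi'$ be the sum of $m_s$ over the first slots $s$ of phases. Every phase but the first follows a raise, and $m_t$ decreases, so
$$\Pi'\le M/2+\Pi.\tag{7}$$
By (2),
$$y_t\le L_{t-1}+\frac{m_t}t+\xi_t\frac Mt+\mathbb 1\{t\text{ alert}\}\frac Mt.$$
We bound the last three terms and then the write-offs.

*Small margins and random slots.* Comparison with an integral gives $\sum\rho_t/t\le4\rho_{t_0}\le1/4$. Using $\ln T\le\Lambda\le\sigma\le M/2$ and (6),
$$\sum\frac{m_t}t\le M+\frac{4M}\sigma\ln T\le5M,\qquad \sum\xi_t\frac Mt\le M.\tag{8}$$

*Alert slots.* Let $t$ be alert. Since $A\le\sigma$, we have $\chi_t=1$. The gain does not decrease within a phase, so $\chi_v=1$ in all earlier slots $v$ of the phase.

The phase has not ended before $t$. So either it has fewer than $N$ earlier slots, or $A$ vanished after one of the last $N$. In both cases $A-B=0$ at the start of some slot $v_0$ of the phase with $t-N<v_0\le t$. The alert condition then gives $\sum_{v=v_0}^{t-1}d_v>\sigma\rho_t$, and therefore
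$$\frac Mt=\frac{M\epsilon}\sigma\rho_t^3\le\frac{M\epsilon}{\sigma^2}\sum_{v=v_0}^{t-1}\rho_v^2d_v\chi_v.$$
Each $v$ appears here for at most $N\le\sigma/\epsilon$ alert slots. Also, within one phase $\sum\xi_vd_v\chi_v\le\sigma+1$, because these amounts are added to $G$ until it reaches $\sigma$. With (6), and with $s$ ranging over the first slots of phases,
$$\sum_{t\text{ alert}}\frac Mt\le\frac M\sigma\sum_v\rho_v^2d_v\chi_v\le\frac{2M}\sigma\Big(\sum_s\rho_s(\sigma+1)+\Lambda\Big)\le\frac{\Pi'}2+2M.\tag{9}$$

*Write-offs.* In a phase starting at $s$, we claim that $A-B-G\le\sigma\rho_s+1$ after every Step 2. This quantity starts at zero. In a slot that is not alert, it is at most $\sigma\rho_t$ and grows by at most one. In an alert slot there are two cases. If $G$ grows by $d_t$, the quantity does not increase. Otherwise $G$ reaches $\sigma$, and the quantity is at most $A-\sigma\le1$. This proves the claim.

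Step 3 lowers $B$ by at most one, plus $\sigma$ at a refill, and the new ledger equals the new $B$. So the write-off at the end of the phase is at most $\sigma\rho_s+2$, plus $\sigma$ at a refill. Now $P(\sigma\rho_s+2)\le2^{-10}m_s$ and $P\sigma=2^{-9}M$. There are at most $2\Pi/M$ refills, since $H$ falls by more than $M/2$ before each. Hence
$$P\sum J_t\le(\Pi'+\Pi)/4.\tag{10}$$

Adding (8)–(10) and using (7),
$$\sum(y_t+PJ_t)\le\sum L_{t-1}+8M+\tfrac34\Pi'+\tfrac14\Pi\le\sum L_{t-1}+\Pi+9M.$$
Identity (1) completes the proof. □

### B. Constraint Residual

**Theorem 1** (No Constraint Violation)**.** *OTR is always feasible.*

*Proof.* We have $S_0=0$. If $S_{t-1}<1$, only tracker $0$ is active, so $x_t=1$ and the slack increases. If $S_{t-1}\ge1$, the slack falls by at most one. Thus $S_t\ge0$ for all $t$. □

The test $S_{t-1}\ge1$ could be expensive if it failed often. The next two lemmas show that, with high probability, it never fails after an initial period.

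**Lemma 4** (Upper Bound on the Scores)**.** *With probability at least $1-\delta/2$, every tracker $j\ge0$ has*
$$\sum_{t=t_0}^{t_1}r_t^j\le64\sigma_j/\epsilon$$
*on every interval $[t_0,t_1]$ throughout which it is active.*

*Proof.* Fix a slot $t$. Condition on the past, on $F_t$ and on the proposals, and omit time indices. Put $w_j=\exp(\eta_jX_{t-1}^j)$. We first show that
$$\mathbb E\sum_{j\text{ active}}w_j(e^{\eta_jr^j}-1)\le0.\tag{11}$$
The tracker that is drawn has $r^j=0$, so the expectation is a sum over pairs $j<k$ of active trackers.

Fix such a pair. By (2) and (5), $y^k\le L^j\le y^j\le1$. Hence the three numbers
$$h=y^j-y^k,\qquad f=F(y^k)-F(y^j),\qquad b=[z^j+f]^+-[z^j]^+$$
lie in $[0,1]$. By the bound on the ledgers, $z^k-z^j\ge34(\sigma_k-\sigma_j)-2\sigma_k\ge1$. Thus $z^k-f\ge z^j$, and convexity of $[\cdot]^+$ gives $[z^k]^+-[z^k-f]^+\ge b$. It follows that
$$r^j=a_jb-h\ \text{ if }k\text{ is drawn},\qquad r^k\le h-a_kb\ \text{ if }j\text{ is drawn}.$$
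By the choice of $p_j$ and $p_k$, the pair contributes at most a positive multiple of
$$\kappa_k\frac{e^{\eta_j(a_jb-h)}-1}{\eta_j}+\kappa_j\frac{e^{\eta_k(h-a_kb)}-1}{\eta_k}.\tag{12}$$

Let $\gamma=P\eta_j=2^{-j-3}$. For $0<\eta\le\eta_j$ and $u,v\in[0,P]$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\frac{e^{\eta(u-v)}-1}\eta\le u-v+\eta(u-v)^2\le(1+\gamma)u-(1-\gamma)v.$$
Substituting $a_j=2\kappa_j^2/\epsilon$ and $a_k=2\kappa_k^2/\epsilon$, we find that (12) is at most
$$\big[(1+\gamma)\kappa_j-(1-\gamma)\kappa_k\big]\Big(h+\frac{2\kappa_j\kappa_k}\epsilon\,b\Big).$$
The first factor is nonpositive, because $\kappa_k-\kappa_j\ge2^{-j-1}=4\gamma\ge\gamma(\kappa_j+\kappa_k)$. This proves (11).

Let $W_t=\sum_{j=0}^n\exp(\eta_jX_t^j)$. Inactive trackers have weight one, and $e^{[x]^+}\le1+e^x$. So (11) gives $\mathbb EW_t\le\mathbb EW_{t-1}+n+1$, and hence $\mathbb EW_t\le(n+1)(t+1)\le2T^2$. By Markov's inequality and a union bound, $W_t\le e^\Lambda$ for all $t$, except with probability $2T^3e^{-\Lambda}\le\delta/2$.

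On that event $X_t^j\le\Lambda/\eta_j=64\sigma_j/\epsilon$ for all $j$ and $t$. The score recursion gives $\sum_{t=t_0}^{t_1}r_t^j\le X_{t_1}^j$. □

**Lemma 5** (Lower Bound on the Slack)**.** *On the event of Lemma 4, a tracker $j\ge1$ is inactive only when (5) fails.*

*Proof.* Let $t^*=\lceil M_1\rceil-1$. In slots $t\le t^*$, condition (5) fails for every $j\ge1$. It suffices to show that $S_t\ge1$ for $t^*\le t\le T$.

The first $t^*$ reservations equal $1$, so $S_{t^*}\ge\epsilon t^*/2\ge34\Lambda$. Let $s$ be the last time in $[t^*,t]$ with $S_s\ge34\Lambda$. We may assume $s<t$. For $s+2\le v\le t$ we have $z_{v-1}^0>0$ and $F_v(x_v)\ge F_v(1)$, so
$$r_v^0=x_v-1+\frac2\epsilon\big(F_v(x_v)-F_v(1)\big)\ge\frac2\epsilon\,g_v(x_v).$$
Summing and applying Lemma 4 gives $S_{s+1}-S_t\le32\Lambda$. Since $S_{s+1}\ge34\Lambda-1$, we obtain $S_t\ge2\Lambda-1\ge1$. □

### C. Regret Against All K Benchmarks

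**Theorem 2** (Upper Bound Against All K Benchmarks)**.** *With probability at least $1-\delta$, OTR satisfies*
$$R_K(t)\le2^{18}\max\Big\{K,\ \frac{8+\ln(T^3/\delta)}\epsilon\Big\}\qquad\text{for all }1\le K\le t\le T.$$

*Proof.* Work on the events of Lemmas 3 and 4. Put
$$U_t^j=\sum_{s\le t}x_s-tL_t^j.$$
All reservations are at most $1$, so $U_t^0\le0$. We prove by induction on $j\ge1$ that $U_t^j\le24M_j$ for all $t$. Since $M_j$ doubles with $j$, the induction hypothesis gives $U_t^k\le12M_j$ for all $k<j$.

*Inactive slots.* Suppose tracker $j$ is inactive in slot $t$. By Lemma 5, some $k<j$ has $L_{t-1}^k<L_{t-1}^j+M_j/t$. Hence
$$U_t^j\le U_{t-1}^j+1\le U_{t-1}^k+M_j+1\le14M_j.\tag{13}$$

*Active slots.* Let $t_1$ belong to a run that starts at $t_0$. Tracker $j$ is inactive in slot $1$, so $t_0-1$ is an inactive slot and satisfies (13). Within the run, (3) gives
$$z_t^j\le z_{t-1}^j+F_t(x_t)-F_t(y_t^j)+J_t^j.$$
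Together with (4), this yields
$$x_t\le y_t^j+PJ_t^j+r_t^j+a_j\big([z_{t-1}^j]^+-[z_t^j]^+\big).$$
We have $z_{t_0-1}^j\le34\sigma_j$, because $Z_{t_0-1}^j=0$ and the slack is nonnegative. Sum over $t_0\le t\le t_1$ and apply Lemmas 3 and 4:
$$U_{t_1}^j\le U_{t_0-1}^j+9M_j+\frac{64\sigma_j}\epsilon+34P\sigma_j\le U_{t_0-1}^j+10M_j\le24M_j.$$
This completes the induction.

Given $K\le t$, take the smallest $j\ge1$ with $\sigma_j\ge\epsilon K$. It exists because $\sigma_n\ge T$, and it satisfies $\sigma_j\le2\max\{\epsilon K,\Lambda\}$. Lemma 2, applied to the first $t$ slots, gives
$$R_K(t)\le U_t^j\le24M_j\le2^{18}\max\{K,\Lambda/\epsilon\}.\qquad\square$$

### D. The Guarantee for Several Resources

**Corollary 1** (Exact Feasibility and No Regret)**.** *Run one copy of OTR per resource, with confidence parameter $\delta/I$. The resulting policy is always feasible. With probability at least $1-\delta$, for all $1\le K\le t\le T$,*
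$$R_K(t)\le2^{18}\sum_{i=1}^Ic_iD_i\max\Big\{K,\ \frac{8+\ln(IT^3/\delta)}{\epsilon_i}\Big\}.$$

*Proof.* Apply Theorems 1 and 2 to each resource, undo the scaling, and take a union bound. □

For $K=T^{1-\alpha}$ with $0<\alpha<1$, the regret is $O(T^{1-\alpha})$ and the residual is at most zero. Corollary 1 of [1] gives $O(T^{1-\alpha/2})$ and $O(T^{1-\alpha/4})$, respectively.

## V. Optimality

We return to one normalized resource. Put $\nu=1/(2\epsilon)\ge1$. To cover policies that have a residual, we bound from below the penalized regret
$$\Gamma=\mathbb E[R_K(T)]+\nu\,[-\mathbb ES_T]^+\ \ge\ \mathbb E[R_K(T)-\nu S_T].$$
For a policy that is feasible in expectation at slot $T$, this is simply the expected regret.

Each construction specifies rates $\phi_t$ and nondecreasing levels $\theta_t$ such that $\theta_T$ is $K$-feasible. With $\psi_t=x_t-\theta_t+\nu(F_t(x_t)-\phi_t)$, we then have
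$$R_K(T)-\nu S_T\ge\sum_t\psi_t+\nu\sum_t(\phi_t-\epsilon)-\sum_t(\theta_T-\theta_t).\tag{14}$$
Every $F_t$ below is the tail function of a demand supported in $[0,1]$.

### A. Lower Bounds for All Policies

**Theorem 3** (Lower Bounds Against the K Benchmark)**.** *Fix $1\le K\le T$ and any randomized policy, which may know $K$ and $T$.*

*(a) Some fixed sequence of convex, $8\epsilon$-Lipschitz violation functions gives $\Gamma\ge\lfloor K/8\rfloor/64$.*

*(b) Some fixed sequence of violation functions gives $\Gamma\ge\lfloor\log_2(\epsilon T/2)\rfloor/(128\epsilon)$.*

*Proof.* The sequence $F_t\equiv0$ gives $\Gamma\ge0$, so in each part we may assume that the claimed bound is positive.

(a) For $\phi\in[\epsilon/2,3\epsilon/2]$, let $f_\phi$ interpolate linearly the points $(0,\phi+\epsilon/2)$, $(1/16,\phi)$ and $(1,0)$, and vanish beyond $1$. This function is convex and $8\epsilon$-Lipschitz, with values in $[0,1]$.

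Let $r=T\bmod K$. Put $b=\lfloor K/8\rfloor$ if $r\ge K/4$, and $b=\lfloor K/2\rfloor$ otherwise. Let $\phi_t$ have period $K$, with value $\epsilon/2$ in the first $b$ slots, $3\epsilon/2$ in the next $b$, and $\epsilon$ in the rest. In the first case $r\ge2b$, and in the second $r\le b/2$. In both cases $\sum_t(\phi_t-\epsilon)\ge-\epsilon b/4$.

Consider the sequences $F_t=f_{\epsilon/2}$ and $F_t=f_{\phi_t}$. They agree in the first $b$ slots, so $Y=\mathbb E\sum_{t\le b}x_t$ is the same for both. The first has benchmark $0$, and so $\Gamma\ge Y$.

For the second, take $\theta_t=1/16$, which is $K$-feasible. As a function of $x_t$, the quantity $\psi_t$ equals $3/16-3x_t$ on $[0,1/16]$. It increases from zero afterwards, because $\nu\phi_t\le3/4$. Thus $\psi_t\ge[3/16-3x_t]^+$, and (14) gives
$$\Gamma\ge3b/16-3Y-b/8=b/16-3Y.$$
The larger of the two bounds is at least $b/64$.

(b) Take $\phi_t=\epsilon$. Let $F_t$ equal $1$ on $[0,\theta_t)$, $\epsilon$ on $[\theta_t,1)$, and $0$ elsewhere. The level $\theta_t$ starts at zero and jumps at random times.

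Use the epochs $(b,2b]$ with $b=2^k\lceil1/\epsilon\rceil$, $k\ge0$ and $2b\le T$. There are at least $\lfloor\log_2(\epsilon T/2)\rfloor$ of them. For each epoch, draw $\tau$ independently and uniformly from $\{b+1,\dots,9b\}$. If $\tau\le2b$, the level rises by $h=\nu/(32b)$ in slot $\tau$. The jump sizes sum to at most $1/32$, and $\theta_T$ is $K$-feasible for every $K$.

We always have $\psi_t\ge0$. Within an epoch, $\psi_t\ge\nu/4$ if $x_t<\theta_t$, and $\psi_t\ge h$ if $x_t\ge\theta_t+h$.

Fix a slot $t$ of an epoch. Given $\tau\ge t$, the pair $(x_t,\theta_{t-1})$ is independent of $\tau$. Let $p$ be the conditional probability that $x_t\ge\theta_{t-1}+h$. Considering the events $\tau=t$ and $\tau>t$ gives
$$\mathbb E\psi_t\ge\frac{1-p}{8b}\cdot\frac\nu4+\frac78\,ph\ge\frac78\,h.$$
The jump of this epoch contributes at most $2bh/8$ in expectation to $\sum_t(\theta_T-\theta_t)$. So each epoch adds at least $5bh/8\ge1/(128\epsilon)$ to the expectation of the right side of (14). Some realization of the jumps attains at least the average. □

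### B. The Cost of Determinism

**Theorem 4** (Deterministic Policies)**.**

*(a) For each $K$, a deterministic policy that does not know $T$ and observes only $F_t(x_t)$ is always feasible and has, for all $T\ge K$,*
$$R_K(T)\le(2K+3/\epsilon)\ln(eT/K).$$

*(b) If $K\ge3$ and $T\ge8K$, then for every deterministic policy some sequence gives*
$$\Gamma\ge\frac K{480}\ln\frac{\lfloor T/(2K)\rfloor}4.$$

*Proof.* (a) Let $m=\lceil2K+2/\epsilon\rceil$, start with $L=0$, and repeat two stages.

1. Reserve $1$ for $m$ slots.
2. Set $A=0$. Reserve $x_t=\min\{1,L+m/t\}$ and update $A\leftarrow[A+g_t(x_t)]^+$ until $A>\epsilon K$. In that slot set $L\leftarrow x_t$.

The first stage gains at least $\epsilon K+1$ units of slack. At every point of the second stage, the net slack lost in it is at most $A\le\epsilon K+1$. So the policy is always feasible.

Reservations do not increase during the second stage. If it ended with $x_t\ge\theta$ for a $K$-feasible $\theta$, Lemma 1 would give $A\le q_t\le\epsilon K$, a contradiction. Hence $L_T\le x^*(K)$. Taking $\theta=1$ also shows that each raise has size exactly $m/t$.

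If there are $k$ raises, (1) gives $\sum_tL_{t-1}=TL_T-km$. At most $(k+1)m$ slots belong to first stages. Therefore
$$R_K(T)\le m+\sum_{m<t\le T}\frac mt\le m\ln\frac{eT}K,$$
and $m\le2K+3/\epsilon$.

(b) Put $b=\lceil2K/3\rceil$, $\beta=\epsilon K/b$ and $N_0=\lfloor T/(2K)\rfloor$. Then $\epsilon\le\beta\le3\epsilon/2$ and $K-b\ge K/5$. Let $F_t$ equal $1$ on $[0,\theta_t)$, $\phi_t$ on $[\theta_t,\zeta_t)$, and $0$ elsewhere. The level starts at zero, and $\zeta_t=1$ unless stated otherwise.

Time is divided into cycles. Cycle $k$ is *live* if $\sqrt{N_0}<k\le N_0$ and the level has risen fewer than $\sqrt{N_0}$ times before it. With $h_k=1/(80k)$, a cycle proceeds as follows.

1. There are $b$ slots with $\phi_t=\beta$. Such a slot is *low* if the cycle is live and $x_t<\theta_t+h_k$. In a low slot set $\zeta_t=\theta_t+h_k$. The adversary can do this because the past determines $x_t$.
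2. If there were $l\ge b/2$ low slots, the level rises by $h_k$, and $l$ more slots with $\phi_t=\beta$ follow.
3. The cycle ends with $K-b$ quiet slots, in which $\phi_t=0$.

A cycle has at most $2K$ slots, so all live cycles are completed. The level, including any possible next rise, never exceeds $(\sqrt{N_0}+1)/(80\sqrt{N_0})\le1/40$.

*The level $\theta_T$ is $K$-feasible.* We have $F_t(\theta_T)\le\beta$ in every slot. Also $F_t(\theta_T)=0$ in quiet slots and in the low slots of a cycle with a rise. So each cycle has at most $b$ slots with $F_t(\theta_T)>0$. A window that meets non-quiet slots of two cycles contains $K-b$ quiet slots. Hence every window has sum at most $b\beta=\epsilon K$.

*The cost of a cycle.* If $\theta_t\le x_t<1$, then $x_t<\zeta_t$ and $\psi_t=x_t-\theta_t$. Otherwise $\psi_t\ge1/4-\theta_t$. Thus $\psi_t\ge0$ always, and $\psi_t\ge h_k$ in those slots of Step 1 of a live cycle that are not low. The contributions to the right side of (14) are as follows.

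- A cycle that is not live contributes at least zero, even if the horizon cuts it short.
- A live cycle without a rise has $\sum(\phi_t-\epsilon)=0$. It contributes at least $h_kb/2\ge K/(240k)$.
- A cycle with a rise has $\nu\sum(\phi_t-\epsilon)=\nu l(\beta-\epsilon)\ge(K-b)/4\ge K/20$. Its rise adds at most $2Kkh_k=K/40$ to $\sum_t(\theta_T-\theta_t)$. It contributes at least $K/40$.

If there are at least $\sqrt{N_0}$ rises, the total is at least $K\sqrt{N_0}/40$, which exceeds the claimed bound. Otherwise every cycle with $\sqrt{N_0}<k\le N_0$ is live, and the total is at least
$$\frac K{240}\sum_{\sqrt{N_0}<k\le N_0}\frac1k\ge\frac K{240}\ln\frac{N_0+1}{\sqrt{N_0}+1}\ge\frac K{480}\ln\frac{N_0}4.\qquad\square$$

### C. Optimal Rates

**Corollary 2** (Minimax Regret)**.** *Let $T\ge16/\epsilon^2$ and $1\le K\le T$. Up to absolute constant factors, the smallest worst-case expected regret of an always feasible policy is*
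$$K+\frac{\ln T}\epsilon\quad\text{for randomized policies},\qquad K\ln\frac{eT}K+\frac{\ln T}\epsilon\quad\text{for deterministic policies}.$$
*The same rates hold if feasibility is required only in expectation at slot $T$.*

*Proof.* The regret of OTR never exceeds $T$, so Theorem 2 with $\delta=1/T$ bounds its expectation. Theorem 4(a) gives the deterministic upper bound.

The condition on $T$ gives $\lfloor\log_2(\epsilon T/2)\rfloor\ge\frac12\log_2T$. So Theorem 3(b) supplies the term $\epsilon^{-1}\ln T$, which dominates both rates up to a constant when $K<8$. For $K\ge8$, Theorem 3(a) supplies the term $K$, and hence also $K\ln(eT/K)$ when $T<32K$. For $T\ge32K$, that term follows from Theorem 4(b). □

By Theorem 3(a), OTR is also order-optimal among convex Lipschitz instances whenever $K\ge\epsilon^{-1}\ln T$. This includes the regime $K=T^{1-\alpha}$ of [1] for large $T$. The logarithmic lower bounds use discontinuous tails, and we do not claim them for smoother classes.

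## VI. Conclusion

For reservation with a fixed cost and one violation guarantee per resource, the optimal regret against the $K$ benchmark is $\Theta(K+\epsilon^{-1}\log T)$. OTR attains it for all window lengths at once without ever exceeding the budget. For fixed $\epsilon$, no regret is therefore possible exactly when $K=o(T)$.

The constants of OTR are large and have not been optimized, and we report no experiments. At moderate horizons the deterministic policy of Theorem 4 has the smaller bound. Our analysis does not cover constraints that couple several resources.
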